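# Nothing but Disagreement: Every Distribution-Free Generalization Bound Has a Certifiable Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex model can be certified by adding the risk of a simple surrogate to the disagreement between the two on unlabeled data. We prove that every distribution-free generalization bound can be rewritten in this form. Take any valid bound computed from a model, $n$ labeled examples and $m$ unlabeled ones, with failure probability $\delta$, and let $k=n+m$. For every distribution, every model has a surrogate whose risk plus disagreement is at most the mean value of the bound, up to an expected error of $\sqrt\delta$ plus any fixed tolerance. The surrogate costs $O(k+k^2/\ln(1/\delta))$ nats under a prior that does not know the model, however large the model is. We assume nothing about the form or the tightness of the bound, and we show that this cost is optimal. For bounds with the usual dependence on $\delta$, a disagreement certificate needs only a constant factor more labels.

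## 1 Introduction

Generalization bounds for neural networks have been built from norms, margins, flatness, code lengths and partitions of the input space. When one of them fails on a trained model, it is natural to hope that a better complexity measure will succeed.

The surrogate approach certifies a simpler model and transfers the guarantee (Kääriäinen, 2005; Suzuki et al., 2020; Hsu et al., 2021). Bazinet et al. (2026) show that this yields computable, non-vacuous certificates for unmodified deep networks. They obtain the surrogate by sample compression, model compression or PAC-Bayes training, and measure its disagreement with the target on unlabeled data. They also point out the main limitation, which is that a good surrogate has to be available.

It is not clear whether this limitation belongs to the method or to certification itself. A bound that inspects the weights might certify a model that has no simple neighbor. It might also avoid paying for disagreements that leave the risk unchanged.

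In this paper, we show that neither is possible once the surrogate is allowed a description length of the right order, and we determine that order. Earlier converse results assume that some procedure succeeds on a whole class of models or distributions (Table 1). Ours assumes only that the bound is valid. It recovers the value of the bound, model by model, with no multiplicative loss.

**Table 1.** Converse results in generalization theory.

| Reference | Assumption | Conclusion |
|---|---|---|
| Vapnik and Chervonenkis (1991) | One-sided uniform convergence on a class | An approximating class of sublinear entropy |
| Benedek and Itai (1991); Hu et al. (2022) | Accuracy for all targets in a class | Bounded metric entropy |
| Gollakota et al. (2023) | A testable learner for a class | Small Rademacher complexity |
| Gastpar et al. (2024) | A bound tight for all algorithms and distributions | The setting is not overparameterized |
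| **This paper** | **A valid bound** | **A short surrogate attaining its value** |

Section 3 states the completeness theorem, turns it into a certificate, and treats bounds that use unlimited unlabeled data. Section 4 gives matching lower bounds. It also shows that every valid bound pays for incompressible disagreement between training runs.

## 2 Background and Notation

Let $\mathcal X$ be a set of inputs, $\mathcal Y=\{1,\dots,C\}$ a set of $C\ge2$ labels, and $\mathcal F$ a set of models. We take $\mathcal X$ and $\mathcal F$ finite, as they are at finite precision. No bound below depends on their sizes.

Each model $f$ has a loss table $\ell_f:\mathcal X\times\mathcal Y\to[0,1]$. For a distribution $\mathcal D$ with input marginal $\mu$, the true loss of a table $h$ is $\mathcal L_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,h(x,y)$, and its empirical loss on $S$ is $\widehat{\mathcal L}_S(h)$. We write $\mathcal L_{\mathcal D}(f)$ for $\mathcal L_{\mathcal D}(\ell_f)$, and $R_{\mathcal D}(f)$ for the zero-one risk. We denote entropy by $H$, mutual information by $I$, total variation by $\mathrm{TV}$, and $\max(a,0)$ by $[a]_+$. Throughout, $n\ge1$, $m\ge0$ and $k=n+m$.

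### 2.1 Risk Certificates

**Definition 1.** A function $B:\mathcal F\times(\mathcal X\times\mathcal Y)^n\times\mathcal X^m\to[0,1]$ is a *$\delta$-valid certificate* if, for every distribution $\mathcal D$ and every algorithm $A:(\mathcal X\times\mathcal Y)^n\to\mathcal F$,
$$
\mathbb P_{S\sim\mathcal D^n,\,U\sim\mu^m}\big(\mathcal L_{\mathcal D}(A(S))>B(A(S),S,U)\big)\le\delta .
$$
Its mean over the unlabeled set is $\overline B_\mu(f,S)=\mathbb E_{U\sim\mu^m}B(f,S,U)$.

Validity extends to randomized algorithms by averaging. The certificate may read the weights of $f$, retrain other models and use unlimited computation. The definition covers VC, Rademacher, margin, norm, compression and disagreement bounds. It covers PAC-Bayes bounds by letting $f$ describe a posterior. A guarantee for one deterministic algorithm $A_0$ is covered by reporting $1$ whenever $f\ne A_0(S)$.

### 2.2 Surrogates and Disagreement

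A *surrogate* is a table $h:\mathcal X\times\mathcal Y\to[0,1]$ with $\min_y h(x,y)=0$ for every $x$. Its disagreement with $f$ at $x$ is
$$
d_x(f,h)=\max_{y}\big(\ell_f(x,y)-h(x,y)\big)\in[0,1].
$$
Computing it requires no label. Let $d_\mu$ and $d_U$ be its averages under $\mu$ and over $U$. Since $\ell_f(x,y)\le h(x,y)+d_x(f,h)$,
$$
\mathcal L_{\mathcal D}(f)\ \le\ V_{\mathcal D}(f,h):=\mathcal L_{\mathcal D}(h)+d_\mu(f,h).\tag{1}
$$
For the zero-one loss and a classifier $h$, identified with its loss table, $d_x(f,h)=\mathbb 1[f(x)\ne h(x)]$. Equation (1) is then the inequality behind the zero-one certificate of Bazinet et al. (2026).

Our surrogates belong to a finite set $\mathcal H$. For binary classification with the zero-one loss, $\mathcal H$ is the set of all classifiers. With more classes, a classifier may also abstain, which counts as no error and one disagreement. For other losses, $\mathcal H$ is given by Lemma S5.

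**Definition 2.** Given a prior $P$ on $\mathcal H$, the *surrogate value* of $f$ with a budget of $L$ nats is
$$
\sigma_L(f;\mathcal D,P)=\min\big\{v:\ P\{h:V_{\mathcal D}(f,h)\le v\}\ge e^{-L}\big\}.
$$

The budget has both of the usual meanings. Conditioning $P$ on the surrogates of value at most $\sigma_L$ gives a posterior $Q$ with $\mathrm{KL}(Q\|P)\le L$. Alternatively, draw surrogates from $P$ with public randomness. The index of the first such surrogate has mean at most $e^L$ and serves as its code.

### 2.3 Other Converse Results

The closest predecessor is the criterion of Vapnik and Chervonenkis (1991). One-sided uniform convergence holds exactly when the loss class has one-sided approximations of sublinear entropy. That result is asymptotic, and concerns the empirical risk on a fixed class under a fixed distribution.

Buescher and Kumar (1996) estimate risks through covers built from unlabeled data. Hu et al. (2022) characterize simultaneous estimation under a known marginal by metric entropy. Learnability of a binary class also implies sample compression (Moran and Yehudayoff, 2016; Cai et al., 2026). None of these results describes what an arbitrary bound can report for a particular model.

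Our proofs borrow two ideas. Confusing a distribution with a finite pool drawn from it is a standard birthday argument, used for related purposes by Bartlett and Long (2021) and Gollakota et al. (2023). Lemma S6 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), obtained from the information bottleneck objective (Tishby et al., 1999). The new ingredient is a sequential transport coupling that turns the failure of surrogates into a violation of validity.

## 3 Completeness of Disagreement-Based Bounds

We first describe the form of our results.

**Converse sketch.** *For every valid certificate $B$, there are priors $P_S$ such that, up to a small expected error and for all models $f$ at once,*
$$
\mathcal L_{\mathcal D}(f)\ \le\ \sigma_L(f;\mathcal D,P_S)\ \le\ \overline B_\mu(f,S).
$$
*The budget $L$ depends on the amount of data used by $B$ and not on the models.*

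**Use case #1: Replacing a bound.** Any certificate can be replaced by a PAC-Bayes bound on a surrogate plus an unlabeled disagreement (Theorem 4). The loss need not be Lipschitz.

**Use case #2: Ruling out all bounds at once.** To show that no certificate is small for a learner, it suffices to show that its outputs have no good short surrogates (Corollary 8).

All proofs are in Appendix B.

### 3.1 Every Certificate Has a Surrogate

**Theorem 3.** *Let $B$ be a $\delta$-valid certificate, let $\tau\in(0,\frac12]$, and let $M\ge k/\tau$ be an integer. Set*
$$
L=\frac{11\,M\ln^2C}{\tau^3},\qquad \Delta=\delta\,e^{k^2/M}+4\tau .
$$
*For every marginal $\mu$, there are priors $P_S$ on $\mathcal H$, indexed by $S\in(\mathcal X\times\mathcal Y)^n$, such that every $\mathcal D$ with marginal $\mu$ satisfies*
$$
\mathbb E_{S\sim\mathcal D^n}\ \max_{f\in\mathcal F}\ \big[\sigma_L(f;\mathcal D,P_S)-\overline B_\mu(f,S)\big]_+\ \le\ \Delta .
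$$

The maximum is inside the expectation, so the model may be trained on $S$ in any way. The prior sees neither the model nor any label outside $S$. Thus $S$ plays the role of a random coreset.

Taking $M=\lceil\max\{k/\tau,\ 2k^2/\ln(1/\delta)\}\rceil$ gives $\Delta\le\sqrt\delta+4\tau$. For fixed $\tau$ and $C$, the budget is then
$$
L=O\!\Big(k+\frac{k^2}{\ln(1/\delta)}\Big).\tag{2}
$$
Most published bounds hold for every $\delta$, at a price of order $\sqrt{\ln(1/\delta)/n}$. For such a bound with $m=O(n)$, choose $\ln(1/\delta)=\tau^2n$. This raises its value by $O(\tau)$ and makes $L$ linear in $n$.

The proof labels a pool of $M$ inputs one at a time. Each label is made as unfavorable as possible to a hidden certified model, subject to the pool remaining exchangeable with $S$. The certificate must also be valid when the pool is the population, so the loss on the pool cannot be much larger than $B$. By linear programming duality, the loss at each step is the risk plus the disagreement of a surrogate. That surrogate is built from the earlier examples and a short summary of the distribution and the algorithm, so it carries little information.

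### 3.2 Completeness With a Finite Unlabeled Sample

The prior of Theorem 3 depends on $\mu$. We remove this dependence with a transductive prior, as in Blum and Langford (2003). Keep the parameters of Theorem 3, fix $\delta_*\in(0,1)$, and set
$$
N=\Big\lceil\frac{L+\ln(2/\delta_*)}{\tau^2}\Big\rceil,\qquad N'=\Big\lceil\frac{2kN}{\tau}\Big\rceil .
$$
The data are now $S\sim\mathcal D^n$, $S'\sim\mathcal D^N$ and $U'\sim\mu^{N'}$. Let $\hat\mu$ be the empirical distribution of all their inputs, and let $P$ be the prior $P_S$ that Theorem 3 associates with $\hat\mu$. Define, truncating at $1$,
$$
B_*(f)=\min_{Q:\,\mathrm{KL}(Q\|P)\le L}\ \mathbb E_{h\sim Q}\Big[\widehat{\mathcal L}_{S'}(h)+d_{U'}(f,h)\Big]+3\sqrt{\frac{L+\ln(2/\delta_*)}{2N}} .
$$

**Theorem 4.** *The certificate $B_*$ is $\delta_*$-valid. For every $\mathcal D$ and every algorithm $A$, the model $f=A(S,S')$ satisfies*
$$
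\mathbb E\big[B_*(f)-\overline B_\mu(f,S)\big]_+\le2\Delta+8\tau .
$$

A single disagreement certificate therefore matches $B$ on every distribution and for every training algorithm. At fixed accuracy and confidence, its number of labels has the order given in (2).

### 3.3 Completeness With Unlimited Unlabeled Data

The budget (2) grows with $m$, and Theorem 6 will show that it must. The dependence on $m$ disappears for bounds that are tight on all models simultaneously.

Fix $\mu$ and the zero-one loss. Call $B(f,S)$ *$\delta$-valid at $\mu$* if Definition 1 holds for all $\mathcal D$ with marginal $\mu$. Such a bound may use $\mu$ exactly. Given $\varepsilon:\mathcal F\to[0,1]$, call it *$\varepsilon$-tight at $\mathcal D$* if, with probability at least $1-\delta$, all models satisfy $B(f,S)\le R_{\mathcal D}(f)+\varepsilon(f)$.

**Theorem 5.** *Let $B$ be $\delta$-valid at $\mu$, let $\varepsilon:\mathcal F\to[0,1]$, let $\tau\in(0,\frac12]$, and set $L=11n^2\ln^2C/\tau^3$. There are priors $P_S$ with the following property. For every $\mathcal D$ with marginal $\mu$ at which $B$ is $\varepsilon$-tight, with probability at least $1-2\delta$ over $S\sim\mathcal D^n$,*
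$$
\forall f\in\mathcal F:\qquad\sigma_L(f;\mathcal D,P_S)\le R_{\mathcal D}(f)+2\varepsilon(f)+2\delta+4\tau .
$$

## 4 Lower Bounds

This section concerns binary classification with the zero-one loss.

### 4.1 The Cost of the Surrogate Is Optimal

**Theorem 6.** *There are constants $c,c'>0$ with the following property. For all $\delta\le1/100$, $n\ge c'\ln(1/\delta)$ and $m\ge0$, there are sets $\mathcal X,\mathcal F$, a $\delta$-valid certificate $B$ and a distribution $\mathcal D$ such that, for all priors $P_S$ and all $L\le c\,k^2/\ln(1/\delta)$,*
$$
\mathbb E_{S\sim\mathcal D^n}\max_{f\in\mathcal F}\big[\sigma_L(f;\mathcal D,P_S)-\overline B_\mu(f,S)\big]_+\ge\tfrac15 .
$$

In this range, Theorem 3 with $\tau=1/50$ gives an error below $1/5$. The smallest budget that achieves this for all certificates is therefore
$$
\Theta\!\Big(\frac{(n+m)^2}{\ln(1/\delta)}\Big),
$$
jointly in $n$, $m$ and $\delta$. The lower bound holds even for priors that know $\mathcal D$.

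The factor $2$ in Theorem 5 cannot be lowered with any budget.

**Proposition 7.** *For every $n$ and $L$, with $\eta=2^{-n/4}$, there are $\mathcal X,\mathcal F,\mu$ and a certificate that is $2^{-n/2}$-valid at $\mu$ with the following property. For all priors $P_S$, there are a distribution $\mathcal D$ at which the certificate is $\frac{1+\eta}2$-tight and a model $f$ with $R_{\mathcal D}(f)=0$, such that $\sigma_L(f;\mathcal D,P_S)\ge1-\eta$ with probability at least $1/2$.*

### 4.2 Every Bound Pays for Disagreement Between Runs

Let $\nu_S$ be the output distribution of a randomized learner on $S$, and let $R^*_{\mathcal D}$ be the Bayes risk.

**Corollary 8.** *Take $\tau,L,\Delta$ as in Theorem 3, and $\rho\in[0,1]$. Suppose that $\nu_S\{f:d_\mu(f,h)<\rho\}\le\tau e^{-L}$ for every $S$ and every classifier $h$. Then every $\delta$-valid certificate satisfies*
$$
\mathbb E_{S,\ f\sim\nu_S,\ U}\ B(f,S,U)\ \ge\ R^*_{\mathcal D}+\rho-\Delta-2\tau .
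$$

For example, suppose that the label is a fair coin on $K$ equally likely inputs of total mass $u$, and deterministic elsewhere. Let the learner guess independently on these $K$ inputs and be correct on the rest. Every run has the optimal risk $u/2$. By Hoeffding's inequality, the hypothesis holds with $\rho\to u/2$ as $K\to\infty$. Up to the error terms, every valid bound reports at least twice the true risk on average.

## 5 Conclusion

We showed that the surrogate method is complete. Whatever a distribution-free certificate proves about a model, a surrogate and an unlabeled disagreement prove as well, at a description length whose optimal order we determined.

The result has limits. The priors come from a minimax argument, and we give no efficient way to find them. The dependence on $\tau$ is not optimized. The matching certificate uses more labels than the original one, and Theorem 6 shows that its complexity term cannot be made smaller in general.

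Finally, Definition 1 does not let a certificate trust that some labels were hidden from an unknown learner, or that a seed was drawn honestly. Corollary 8 indicates that such trust, or an assumption on the distribution, is what it takes to avoid paying for disagreement.

## A Results From the Literature

**Theorem S1** (Sion, 1958, with compactness). *Let $(G_\theta)$ be a family of convex continuous functions on a compact convex subset of a Euclidean space. If every finite mixture of them has minimum at most $a$, then some point satisfies $G_\theta\le a$ for all $\theta$.*

**Theorem S2** (Gibbs variational formula). *For $\lambda>0$ and $v:\mathcal H\to\mathbb R$,*
$$
\Phi_\lambda(v,P):=-\lambda\ln\mathbb E_{h\sim P}\,e^{-v(h)/\lambda}=\min_Q\big\{\mathbb E_Q v+\lambda\,\mathrm{KL}(Q\|P)\big\}.
$$

The function $\Phi_\lambda$ is convex and continuous in $P$. If $0\le v\le2$, then $e^{-\Phi_\lambda/\lambda}\le P(v\le\Phi_\lambda+\lambda)+e^{-\Phi_\lambda/\lambda-1}$ and $\Phi_\lambda\le2$. Hence $P(v\le\Phi_\lambda+\lambda)\ge e^{-1-2/\lambda}$, which gives
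$$
\sigma_L(f;\mathcal D,P)\le\Phi_\lambda\big(V_{\mathcal D}(f,\cdot),P\big)+\lambda\qquad\text{whenever }L\ge1+2/\lambda.\tag{3}
$$

**Theorem S3** (Hoeffding, 1948, 1963). *The mean $\bar\xi$ of $N$ draws from a population in $[0,1]$, with or without replacement, satisfies $\mathbb E e^{t(\bar\xi-\mathbb E\bar\xi)}\le e^{t^2/(8N)}$ for all real $t$. A U-statistic of order $m$ with kernel in $[0,1]$, computed on $N'$ i.i.d. points, has variance at most $m/(4N')$.*

**Theorem S4** (Diakonikolas et al., 2018). *There is a test that uses $O(\sqrt{K\ln(1/\delta)}+\ln(1/\delta))$ samples from a distribution on $K$ points and has the following guarantees. It accepts the uniform distribution with probability at least $1-\delta$. It accepts a distribution at total variation more than $0.01$ from uniform with probability at most $\delta$.*

## B Proofs of the Main Results

### B.1 Three Lemmas

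**Lemma S5** (Transport). *There is a finite set $\mathcal H$ of surrogates with the following property. For every distribution $\alpha$ on $\mathcal F$ and all label distributions $\beta(\cdot|x)$, there are $h\in\mathcal H$ and couplings $\gamma_x$ of $\alpha$ and $\beta(\cdot|x)$ such that, for all $x$,*
$$
\mathbb E_{(f,y)\sim\gamma_x}\ell_f(x,y)=\mathbb E_{y\sim\beta(\cdot|x)}h(x,y)+\mathbb E_{f\sim\alpha}d_x(f,h).
$$
*For the zero-one loss, $\mathcal H$ can be taken as in Section 2.2.*

*Proof.* Fix $x$. By linear programming duality, the maximum of the left side over all couplings is the minimum over $g\in\mathbb R^C$ of
$$
G(g)=\sum_y\beta(y|x)g_y+\sum_f\alpha(f)\max_y\big(\ell_f(x,y)-g_y\big).
$$
Adding a constant to $g$ does not change $G$, so assume $\min_yg_y=0$. Every maximum is then nonnegative, so truncating $g$ at $1$ does not increase $G$.

The hyperplanes $g_y-g_{y'}=\ell_f(x,y)-\ell_f(x,y')$ cut $\{g\in[0,1]^C:\min g=0\}$ into finitely many polytopes on which $G$ is affine. These polytopes do not depend on $\alpha$ or $\beta$, and one of their vertices is optimal. Choosing a vertex for each $x$ defines $\mathcal H$.

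For the zero-one loss, the maximum equals $1-\min_{y\ne f(x)}g_y$. Therefore $G(g)=\int_0^1G(\mathbb 1[g>t])\,dt$, and some optimal $g$ is a $\{0,1\}$-vector with at least one zero. If it has exactly one zero, it is the loss vector of a predicted class. Otherwise $G(g)\ge1=G(0)$, so abstention is optimal. When $C=2$, the values of $G$ at the two predicted classes sum to $2$, so abstention is never needed. ∎

**Lemma S6** (Pinning). *Let $\theta$ take finitely many values. Let $X\sim\mu$ be independent of $\theta$, and let $W$ take at most $q$ values, with a given law conditional on $(\theta,X)$. For every $\kappa>0$, there is a finitely valued $Z$, drawn given $\theta$, with $I(Z;\theta)\le\kappa^{-1}\ln q+1$ and the following property. For every finitely valued $T$ jointly distributed with $(\theta,Z)$, if $(X,W)$ is drawn afresh given $\theta$, then*
$$
I\big((X,W);T\mid Z\big)\le\kappa\big(I(T;\theta\mid Z)+1\big).
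$$

*Proof.* Choose $Z$ so that $H(W|X,Z)+\kappa I(Z;\theta)$ is within $\kappa$ of its infimum. Comparing with a constant variable gives the first claim. Comparing with $(Z,T)$ gives $I(W;T|X,Z)\le\kappa I(T;\theta|Z)+\kappa$. Finally, $X$ is independent of $(Z,T)$. ∎

**Lemma S7** (Validity on a pool). *Let $B$ be $\delta$-valid and $M\ge2k$. Let $z_1,\dots,z_M$ be an exchangeable sequence of labeled examples, and let $f\in\mathcal F\cup\{\bot\}$ have any joint law with it. Set $S=(z_1,\dots,z_n)$. Let $U$ consist of the inputs at $m$ distinct positions of $\{n+1,\dots,M\}$, the tuple of positions being uniform and independent of everything else. Then*
$$
\mathbb P\Big(f\ne\bot,\ \ \frac1M\sum_{i=1}^M\ell_f(z_i)>B(f,S,U)\Big)\le\delta e^{k^2/M}.
$$

*Proof.* Shuffle the sequence by an independent uniform permutation to obtain $w$. By exchangeability, $w$ is independent of the permutation. Let $a$ and $b$ be the positions of $S$ and $U$ in $w$. Given $w$, the tuple $a$ is uniform among tuples with distinct entries. Given $(w,a,f)$, the tuple $b$ is uniform among tuples with distinct entries that avoid $a$.

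Fix $w$, with empirical distribution $\mathcal D_w$, and run a second experiment. Draw all $k$ entries of $(a,b)$ independently and uniformly, and read $S$ and $U$ from $w$. If $a$ has distinct entries, draw $f$ from its law given $(w,a)$ in the first experiment. If $a$ has a repeat or $f=\bot$, output an arbitrary fixed model.

Now $S\sim\mathcal D_w^n$, and $U$ is an i.i.d. sample of inputs from $\mathcal D_w$, independent of $S$ and the output. By validity under $\mathcal D_w$, the certificate fails with probability at most $\delta$. Conditioning on all $k$ positions being distinct recovers the first experiment given $w$. This event has probability $\prod_{j<k}(1-j/M)\ge e^{-k^2/M}$. Divide by this probability and average over $w$. ∎

### B.2 Proof of Theorem 3

Set $\Lambda=5M\ln^2C/\tau^2$, $\lambda=\tau/\Lambda$ and $\delta'=\delta e^{k^2/M}$. Then $\lambda\le\tau$, $L\ge1+2/\lambda$ and $M\ln C\ge1$.

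**Step 1: Reduction to a random scenario.** A *scenario* is a pair $\theta=(\mathcal D,A)$, where $\mathcal D$ has marginal $\mu$ and $A$ maps samples to $\mathcal F\cup\{\bot\}$. Write $f=A(S)$ and $J=\mathbb 1[f\ne\bot]$. Products with $J$ are zero when $f=\bot$. For a family $P=(P_S)$, let
$$
G_\theta(P)=\mathbb E_{S\sim\mathcal D^n}\Big[J\,\Big(\Phi_\lambda\big(V_{\mathcal D}(f,\cdot),P_S\big)-\overline B_\mu(f,S)\Big)\Big].
$$
We will show that, for every random scenario $\theta$ with finitely many values, some $P$ satisfies
$$
\mathbb E_\theta\,G_\theta(P)\le\delta'+3\tau.\tag{4}
$$
By Theorem S1, a single $P$ then satisfies $G_\theta(P)\le\delta'+3\tau$ for all scenarios. For each $\mathcal D$, let $A(S)$ maximize $\Phi_\lambda-\overline B_\mu$, and let it be $\bot$ when the maximum is negative. Together with (3), this proves the theorem.

**Step 2: Pinning.** Apply Lemma S6 with $(X,W)\sim\mathcal D$ and $\kappa=\tau^2/(4M\ln C)$. It gives $Z$ with
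$$
I(Z;\theta)\le4M\ln^2C/\tau^2+1.\tag{5}
$$
Let $\mathcal D_Z=\mathbb E[\mathcal D|Z]$. If $I(T;\theta|Z)\le M\ln C$, the lemma gives $\mathbb E\,\mathrm{KL}(\mathbb E[\mathcal D|Z,T]\,\|\,\mathcal D_Z)\le\tau^2/2$. Pinsker's and Jensen's inequalities then give
$$
\mathbb E\,\mathrm{TV}\big(\mathbb E[\mathcal D|Z,T],\ \mathcal D_Z\big)\le\tau/2.\tag{6}
$$

**Step 3: Two experiments.** In the *reference experiment*, draw $(\theta,Z)$ and then $z_1,\dots,z_M$ i.i.d. from $\mathcal D$. Let $\mathcal D_i$ be the law of $z_i$ given $(Z,z_{<i})$. It has marginal $\mu$, and we regard it as a fixed function of $(Z,z_{<i})$.

In the *coupled experiment*, draw $(\theta,Z)$ and $S=(z_1,\dots,z_n)$ in the same way, and set $f=A(S)$. For $i=n+1,\dots,M$, generate $z_i=(x_i,y_i)$ as follows.

1. Let $\alpha_i$ be the law of $f$ given $(Z,z_{<i})$ and $J=1$ in the experiment constructed so far. Choose it arbitrarily if this event has probability zero.
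2. Apply Lemma S5 to $\alpha_i$ and $\mathcal D_i(\cdot|x)$. This gives a surrogate $h_i$ and couplings $\gamma_{i,x}$, all functions of $(Z,z_{<i})$.
3. Draw a fresh $x_i\sim\mu$. Draw $y_i\sim\gamma_{i,x_i}(\cdot|f)$ if $J=1$, and $y_i\sim\mathcal D_i(\cdot|x_i)$ if $J=0$.

Given $(Z,z_{<i})$ and either value of $J$, the example $z_i$ has law $\mathcal D_i$. By induction, $(Z,z_1,\dots,z_M)$ has the same law in both experiments. In particular, the pool is exchangeable. Moreover, $x_{n+1},\dots,x_M$ are i.i.d. from $\mu$ and independent of $(\theta,Z,S)$.

From now on, expectations refer to the coupled experiment.

**Step 4: The loss on the pool is certified.** Apply Lemma S7. Its sample $U$ has law $\mu^m$ and is independent of $(f,S)$. Hence
$$
\mathbb E\Big[J\,\frac1M\sum_{i=1}^M\ell_f(z_i)\Big]\le\mathbb E\big[J\,\overline B_\mu(f,S)\big]+\delta'.
$$
Let $\iota$ be an independent uniform index in $\{n+1,\dots,M\}$. Dropping the first $n$ examples changes the average by at most $n/M\le\tau$, so
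$$
\mathbb E[J\,\ell_f(z_\iota)]\le\mathbb E\big[J\,\overline B_\mu(f,S)\big]+\delta'+\tau.\tag{7}
$$

**Step 5: The loss on the pool is the value of a surrogate.** For $i>n$, Lemma S5 gives
$$
\mathbb E[J\,\ell_f(z_i)]=\mathbb E\big[J\big(\mathcal L_{\mathcal D_i}(h_i)+d_\mu(f,h_i)\big)\big].
$$
It remains to replace $\mathcal D_i$ by $\mathcal D$. Let $\mathcal D_i'=\mathbb E[\mathcal D|Z,z_{<i},J]$, so that $\mathbb E[J\mathcal L_{\mathcal D}(h_i)]=\mathbb E[J\mathcal L_{\mathcal D_i'}(h_i)]$.

In both experiments, $x_j$ is independent of $(\theta,Z,z_{<j})$. Therefore
$$
I(z_j;\theta\mid Z,z_{<j})\le\ln C\quad\text{for every }j.\tag{8}
$$
The bit $J$ adds at most $\ln2\le\ln C$. We can thus apply (6) to $T=z_{<i}$ in the reference experiment, and to $T=(z_{<i},J)$ in the coupled one. Since $(Z,z_{<i})$ has the same law in both, the triangle inequality gives $\mathbb E\,\mathrm{TV}(\mathcal D_i,\mathcal D_i')\le\tau$. Hence
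$$
\mathbb E[J\,V_{\mathcal D}(f,h_i)]\le\mathbb E[J\,\ell_f(z_i)]+\tau.\tag{9}
$$

**Step 6: The prior.** Let $P_S$ be the law of $h_\iota$ given $S$, and let $Q_{\theta,S}$ be its law given $(\theta,S)$. Since $Z$ and $S$ are independent given $\theta$, we have $I(Z;\theta|S)\le I(Z;\theta)$. By (5) and (8),
$$
\mathbb E\,\mathrm{KL}(Q_{\theta,S}\|P_S)=I(h_\iota;\theta|S)\le I(Z;\theta)+M\ln C\le\Lambda .
$$
The quantities $J$, $f$ and $\mathcal D$ are functions of $(\theta,S)$. Using $Q_{\theta,S}$ in Theorem S2, and then (9) and (7), gives
$$
\mathbb E_\theta G_\theta(P)\le\mathbb E\big[J\big(V_{\mathcal D}(f,h_\iota)-\overline B_\mu(f,S)\big)\big]+\lambda\Lambda\le\delta'+3\tau .
$$
This is (4). ∎

### B.3 Proof of Theorem 4

Let $r=\sqrt{(L+\ln(2/\delta_*))/(2N)}\le\tau$ and $N_0=n+N+N'$. Note that $N\ge k/\tau^2$. For the analysis, attach to $U'$ its hidden labels, and let $\Omega$ be the labeled multiset $S'\cup U'$.

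**A deviation bound.** Given $(S,\Omega)$, the prior $P$ is fixed and $S'$ is sampled from $\Omega$ without replacement. For either sign, let
$$
\xi^\pm=\max_{\mathrm{KL}(Q\|P)\le L}\pm\,\mathbb E_Q\big[\widehat{\mathcal L}_\Omega(h)-\widehat{\mathcal L}_{S'}(h)\big],\qquad
\Gamma^\pm=\mathbb E_P\,e^{\pm t(\widehat{\mathcal L}_\Omega(h)-\widehat{\mathcal L}_{S'}(h))},
$$
with $t=4Nr$. Theorem S2 gives $\xi^\pm\le(L+\ln\Gamma^\pm)/t$, and Theorem S3 gives $\mathbb E\Gamma^\pm\le e^{t^2/(8N)}$. Markov's inequality, and Jensen's inequality applied to $\ln(1+\Gamma^-)$, yield
$$
\mathbb P(\xi^+>r)\le\delta_*/2,\qquad\mathbb E[\xi^-]_+\le r.
$$

**Validity.** The model $f$ is independent of $U'$. Hence $\mathcal L_{\mathcal D}(f)\le\widehat{\mathcal L}_{U'}(f)+r$ with probability at least $1-\delta_*/2$. For every $h$,
$$
\widehat{\mathcal L}_{U'}(f)\le\widehat{\mathcal L}_{U'}(h)+d_{U'}(f,h),\qquad
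\widehat{\mathcal L}_{U'}(h)-\widehat{\mathcal L}_{S'}(h)=\Big(1+\frac N{N'}\Big)\big(\widehat{\mathcal L}_\Omega(h)-\widehat{\mathcal L}_{S'}(h)\big).
$$
On the event $\xi^+\le r$, the last expression has mean at most $2r$ under every admissible $Q$. This proves validity.

**Comparison with $B$.** Let $\widehat{\mathcal D}$ be the empirical distribution of all $N_0$ labeled points. Given $\widehat{\mathcal D}$, the set $S$ is a sample without replacement. Its law is therefore at most $e^{n^2/N_0}\le2$ times $\widehat{\mathcal D}^n$. Theorem 3, applied to $\widehat{\mathcal D}$, gives
$$
\mathbb E\big[\sigma_L(f;\widehat{\mathcal D},P)-\overline B_{\hat\mu}(f,S)\big]_+\le2\Delta .
$$
Take $Q$ to be $P$ conditioned on $V_{\widehat{\mathcal D}}(f,h)\le\sigma_L(f;\widehat{\mathcal D},P)$. An average over $\Omega$ or over $U'$ differs from the average over all points by at most $(n+N)/N_0\le\tau$. Thus
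$$
B_*(f)\le\sigma_L(f;\widehat{\mathcal D},P)+[\xi^-]_++2\tau+3r .
$$

Finally, $m$ uniform positions among the $N_0$ points are distinct and lie in $U'$, except with probability at most $m(k+N)/N_0\le\tau$. Conditional on this event, the mean of $B$ is a U-statistic on $U'$. Given $(f,S)$, this statistic has mean $\overline B_\mu(f,S)$ and, by Theorem S3, standard deviation at most $\tau$. Hence $\mathbb E|\overline B_{\hat\mu}(f,S)-\overline B_\mu(f,S)|\le2\tau$.

The errors sum to at most $2\Delta+8\tau$. ∎

### B.4 Proof of Theorem 5

For $b:\mathcal F\to[0,\infty)$, let $E_b$ be the set of samples $S$ with $B(f,S)\le b(f)$ for all $f$. Let $\mathbb D_b$ be the set of distributions with marginal $\mu$ and $\mathcal D^n(E_b)\ge1-\delta$. We claim that some prior $P^b$ satisfies
$$
\sigma_L(f;\mathcal D,P^b)\le b(f)+2\delta+4\tau\qquad\text{for all }\mathcal D\in\mathbb D_b,\ f\in\mathcal F.\tag{10}
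$$

Given the claim, set $P_S=P^b$ with $b=B(\cdot,S)+\varepsilon$. Validity holds for all models simultaneously, since an algorithm may select a violating model. With tightness, this gives $R_{\mathcal D}+\varepsilon\le b\le R_{\mathcal D}+2\varepsilon$ with probability at least $1-2\delta$. The first inequality implies $\mathcal D\in\mathbb D_b$, and the second turns (10) into the theorem.

To prove (10), let $\theta=(\mathcal D,f)$ take finitely many values in $\mathbb D_b\times\mathcal F$. Apply Lemma S6 with $(X,Y)\sim\mathcal D$, $W=(Y,f(X))$, $q=C^2$ and $\kappa=\tau^2/(2n^2\ln C)$. Then
$$
I(Z;\theta)\le\Lambda:=5n^2\ln^2C/\tau^2 .
$$
Draw $n$ copies $(X_i,W_i)$ independently given $\theta$. By the chain rule, the expected KL divergence between their joint law given $Z$ and the product of its marginals is
$$
\sum_{i=1}^nI\big((X_i,W_i);(X_j,W_j)_{j<i}\mid Z\big)\le n\kappa\big(2(n-1)\ln C+1\big)\le\tau^2 .
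$$
The expected total variation between these two laws is thus at most $\tau$.

Apply Lemma S5 to the law of $f$ given $Z$ and to $\mathcal D_Z=\mathbb E[\mathcal D|Z]$, obtaining $h_Z$ and $\gamma_x$. The loss at $x$ depends on $f$ only through $f(x)$. We may therefore average $\gamma_x(\cdot|f)$ given $f(x)$ without changing the marginals or the expected loss. Define
$$
\mathcal D'(x,y)=\mu(x)\,\gamma_x(y\mid f(x)).
$$
This distribution has marginal $\mu$, and $\mathbb E\,R_{\mathcal D'}(f)=\mathbb E\,V_{\mathcal D}(f,h_Z)$.

Given $Z$, the samples $S\sim\mathcal D^n$ and $S'\sim\mathcal D'^n$ both arise from $(X_i,W_i)_{i\le n}$ by applying a fixed random map to each coordinate. Both maps send the product law to $\mathcal D_Z^n$. The laws of $S$ and $S'$ are therefore within $2\tau$ in total variation, and $\mathbb P(S'\in E_b)\ge1-\delta-2\tau$.

By validity under $\mathcal D'$, we get $R_{\mathcal D'}(f)\le B(f,S')\le b(f)$ with probability at least $1-2\delta-2\tau$. Hence
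$$
\mathbb E\,V_{\mathcal D}(f,h_Z)\le\mathbb E\,b(f)+2\delta+2\tau .
$$
Let $P$ be the law of $h_Z$, and let $\lambda=\tau/\Lambda$. Using the law of $h_Z$ given $\theta$ in Theorem S2 yields
$$
\mathbb E\big[\Phi_\lambda(V_{\mathcal D}(f,\cdot),P)-b(f)\big]\le2\delta+3\tau .
$$
Theorem S1 and (3) now give (10). ∎

### B.5 Proofs of the Lower Bounds

Write the labels as $\pm1$. For a surrogate $h$, let $s_h(x)=h(x,-1)-h(x,1)\in[-1,1]$. Note that $d_x(f,h)=1-h(x,-f(x))$.

Both certificates below take a union bound over the high-risk models only, an idea that goes back to shell bounds (Langford and McAllester, 2000).

*Proof of Theorem 6.* Let $\mathcal X$ have $K=\lfloor c_1k^2/\ln(1/\delta)\rfloor$ points. For $c_1$ small and then $c'$ large, $k$ samples suffice in Theorem S4, and $K$ exceeds any prescribed constant.

By Hoeffding's inequality and a union bound over random sign vectors, there is a set $\mathcal F$ of at least $e^{c_2K}$ classifiers whose pairwise correlations under the uniform distribution are at most $0.01$ in absolute value. Here $c_2>0$ is an absolute constant. If $\mu$ is within $0.01$ of uniform, the correlations under $\mu$ are at most $0.03$.

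For such $\mu$ and any $s:\mathcal X\to[-1,1]$,
$$
\#\{f\in\mathcal F:\ \mathbb E_\mu[fs]>0.2\}<100.\tag{11}
$$
This is the argument of the Johnson bound. If $j\ge1$ models are counted, Cauchy–Schwarz applied to their sum gives $0.04j^2<j+0.03j^2$.

Run the uniformity test on the $k$ inputs of $S$ and $U$. Set $B(f,S,U)=0.6$ if the test accepts and $f$ has empirical risk at most $0.55$. Set $B(f,S,U)=1$ otherwise.

This certificate is $\delta$-valid. If $\mu$ is more than $0.01$ from uniform, the test accepts with probability at most $\delta$. Otherwise, (11) with $s(x)=-\mathbb E[y|x]$ shows that fewer than $100$ models have risk above $0.6$. The probability that one of them has empirical risk at most $0.55$ is at most $100e^{-n/200}\le\delta$.

Now let $\mathcal D$ be uniform on $\mathcal X\times\{\pm1\}$, and let $f$ be uniform in $\mathcal F$ and independent of $S$. Then
$$
\mathbb E\,\overline B_\mu(f,S)\le0.6+0.8\delta\le0.61,\qquad V_{\mathcal D}(f,h)=1-\tfrac12\mathbb E_\mu[fs_h].
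$$
By (11), $\mathbb E_f\,P_S\{h:V_{\mathcal D}(f,h)<0.9\}\le100/|\mathcal F|$ for every $S$. Markov's inequality gives
$$
\mathbb P\big(\sigma_L(f;\mathcal D,P_S)<0.9\big)\le100e^L/|\mathcal F|\le0.01
$$
when $L\le c\,k^2/\ln(1/\delta)$ with $c$ small. Thus $\mathbb E[\sigma_L-\overline B_\mu]\ge0.89-0.61>1/5$. The maximum over $f$ is at least the average. ∎

*Proof of Proposition 7.* Let $\mu$ be uniform on $\{\pm1\}^p$, and let $\mathcal F$ be the $2^p$ parity functions. By Bessel's inequality, at most $\eta^{-2}$ parities have correlation above $\eta$ with any given function $s:\mathcal X\to[-1,1]$.

Set $B(f,S)=(1+\eta)/2$ if $f$ makes no error on $S$, and $B(f,S)=1$ otherwise. At most $\eta^{-2}$ parities have risk above $(1+\eta)/2$, and each fits $S$ with probability at most $2^{-n}$. Hence $B$ is $2^{-n/2}$-valid at $\mu$.

Let $\mathcal D_f$ be labeled by the parity $f$. All other parities have risk $1/2$, so $B$ is $\frac{1+\eta}2$-tight at $\mathcal D_f$. Also, $V_{\mathcal D_f}(f,h)=1-\mathbb E_\mu[fs_h]$.

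Draw $f$ uniformly and $S\sim\mathcal D_f^n$. Bounding $P_S$ by the sum of the priors over all $2^n$ labelings of the inputs of $S$ gives
$$
\mathbb E\,P_S\{h:V_{\mathcal D_f}(f,h)<1-\eta\}\le2^{n-p}\eta^{-2}.
$$
Therefore $\mathbb P(\sigma_L<1-\eta)\le e^L2^{n-p}\eta^{-2}\le1/2$ for large $p$. Some $f$ satisfies the same bound. ∎

*Proof of Corollary 8.* Take the priors of Theorem 3, which are supported on classifiers. For every $S$, the hypothesis gives
$$
\mathbb E_{f\sim\nu_S}P_S\{h:d_\mu(f,h)<\rho\}\le\tau e^{-L}.
$$
By Markov's inequality, this prior mass is below $e^{-L}$ with probability at least $1-\tau$. In that case, every set of prior mass at least $e^{-L}$ contains an $h$ with $d_\mu(f,h)\ge\rho$, and hence with $V_{\mathcal D}(f,h)\ge R^*_{\mathcal D}+\rho$. Therefore $\mathbb E\,\sigma_L\ge R^*_{\mathcal D}+\rho-2\tau$, and Theorem 3 concludes the proof. ∎
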